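# A Short Proof of Privacy in Distributed Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta, Katz and Chopra (2017) analyzed a mechanism in which neighboring agents of an undirected network securely exchange random numbers and use them to mask their inputs. This paper gives a shorter proof of their privacy theorems, based on one translation of the exchanged numbers. Consider a network with at least one link, and two input vectors with equal sums on every connected component. For real inputs and Gaussian noise of variance $\sigma^2$, the Kullback-Leibler divergence (KL-divergence) between the two distributions of masked inputs is at most $\Delta^2/(4\mu\sigma^2)$. Here $\Delta$ is the distance between the input vectors and $\mu$ is the least positive eigenvalue of the graph-Laplacian. For bounded integer inputs and uniform modular noise, the two distributions coincide. The proof needs no degenerate Gaussian density, generalized inverse, rank computation or induction over links. It extends to colluding semi-honest agents when the two vectors agree on those agents and the hypotheses hold in the graph of honest agents.

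*Keywords:* Privacy, average consensus, zero-sum masks, change of variables, semi-honest agents.

## 1. INTRODUCTION

In average consensus, the agents of a network compute the mean of their inputs by talking to their neighbors. The messages may disclose far more than the mean. One remedy is to add masks that sum to zero, and then run any consensus protocol on the masked inputs. Gupta et al. (2017) build such masks from random numbers exchanged over the links. Their main results are a KL-divergence bound for real inputs (their Theorem 4) and perfect indistinguishability for integer inputs (their Theorem 8).

Their proofs begin by determining the distribution of the masks. For real inputs this is a degenerate Gaussian, written with a generalized inverse and a pseudo-determinant. Gupta et al. (2020) take the same route and, for a connected graph of honest agents, improve the bound by a factor of two. For integer inputs the distribution is found by induction over links, both in the original paper and in Gupta et al. (2018). The binary case goes back to Chaum (1988), who uses the rank of the incidence matrix.

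Two other works are close to this one. Sabater et al. (2020) prove differential privacy for a variant with additional independent noise. They work in the space of noise terms and spread a change of input over the links, and that viewpoint is used here. Koskela and Kulkarni (2025, Lemma 1) give the exact privacy profile of linearly transformed Gaussian noise, in terms of the singular value decomposition and pseudoinverse of the transformation. The real-valued bound can also be deduced from their lemma.

*Paper Contribution:* We prove both theorems without determining the distribution of the masks. When two input vectors have the same possible outputs, replacing one by the other amounts to translating the exchanged numbers. Uniform numbers are unaffected by a translation. For Gaussian numbers, we translate each one by a difference of values assigned to the two ends of its link. The likelihood ratio then depends only on the masked inputs, and the divergence can be read off from it.

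The guarantees are known, and the contribution is the proof. Its Gaussian step is the elementary finite-dimensional form of the change of measure of Cameron and Martin (1944), and its integer step is the familiar one-time pad argument. Both are proved below, and none of the cited results is used.

We make the following **assumptions**, as in the original setting.

**A1**: All agents follow the protocol.

**A2**: The mechanism and the network are public.

**A3**: The network is a simple undirected graph with at least one link. It need not be connected.

**A4**: A number exchanged during masking is seen only by its sender and its recipient.

## 2. NOTATIONS AND REQUISITES

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector and $\mathbb Z_p$ for the integers modulo $p$. The range of a matrix $M$ is $\mathscr R(M)$, taken over $\mathbb R$ or $\mathbb Z_p$ according to the case.

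### *2.1 Probability & Information Theory*

If a distribution $P$ has density $g$ with respect to a distribution $Q$, then
$$D_{KL}(P\|Q)=\int \log g\;dP .$$
If there is no such density, the divergence is infinite.

### *2.2 Graph Theory*

The network is $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$, and $N_i$ is the set of neighbors of agent $i$. The graph-Laplacian is the positive semi-definite matrix
$$L=\sum_{\{i,j\}\in\mathcal E}(e_j-e_i)(e_j-e_i)^T,$$
and $\mu$ is its least positive eigenvalue.

Let $M$ be the matrix with one column, $e_j-e_i$, for each *ordered* pair $(i,j)$ of neighbors. Each link gives two columns, so $MM^T=2L$. We need two facts over $\mathbb R$:
$$\mathscr R(M)=\mathscr R(L),\qquad \mu\,u^TLu\le\|Lu\|^2\quad\text{for all }u\in\mathbb R^n. \tag{1}$$
The first holds because $M^T$ and $MM^T$ have the same null-space. The second holds because $\mu\lambda\le\lambda^2$ for every eigenvalue $\lambda$ of $L$.

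## 3. PRIVACY MECHANISM

This section recalls the mechanism of Gupta et al. (2017). Agent $i$ holds an input $x_i$ and takes two steps.

1. It sends a random number $r_{ij}$ to every $j\in N_i$. These numbers are independent of each other and of the inputs.
2. It enters the consensus protocol with the *masked input* $\tilde x_i=x_i+\sum_{j\in N_i}(r_{ji}-r_{ij})$.

In vector form,
$$\tilde x=x+Mr .$$

### *3.1 Real Valued Inputs*

Here $x\in\mathbb R^n$ and $r_{ij}\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. A common nonzero mean would cancel in $r_{ji}-r_{ij}$, so that variant is covered too. Every column of $M$ sums to zero, so masking preserves the sum of the inputs.

### *3.2 Integer Valued Inputs*

Here $x\in\{0,\dots,q-1\}^n$, the $r_{ij}$ are uniform on $\mathbb Z_p$, and arithmetic is modulo $p$. The integer $p>n(q-1)$ need not be prime. Masking preserves the sum modulo $p$, and this residue determines the sum.

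## 4. PRIVACY ANALYSIS (AGAINST EAVESDROPPER)

The eavesdropper is given the whole vector $\tilde x$. Let $P_x$ be the distribution of $\tilde x$ when the input vector is $x$. The following notions are those of Gupta et al. (2017).

*Definition 1.* Two input vectors $x^1,x^2$ are *companions* if they have the same set of possible masked vectors. Real companions with $\|x^1-x^2\|\le\delta$ are *$\delta$-companions*.

The possible masked vectors for $x$ form the set $x+\mathscr R(M)$, which is where the density or mass function in the original definition is positive. Thus $x^1$ and $x^2$ are companions exactly when $x^2-x^1=Mf$ for some $f$. For any such $f$,
$$x^2+Mr=x^1+M(r+f). \tag{2}$$
Both theorems follow from this identity.

### *4.1 Real Valued Inputs*

*Definition 2.* Two $\delta$-companions are *$(\delta,\epsilon)$-distinguishable* if $D_{KL}(P_{x^1}\|P_{x^2})\le\epsilon\delta^2$. Smaller $\epsilon$ means more privacy.

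*Theorem 1.* *Under (A1)-(A4), for the mechanism of Subsection 3.1, any two companions satisfy*
$$D_{KL}(P_{x^1}\|P_{x^2})\le\frac{\|x^2-x^1\|^2}{4\mu\sigma^2}. \tag{3}$$
*Hence, for all $\delta,\epsilon>0$ and $\sigma\ge\sigma_\epsilon:=1/(2\sqrt{\mu\epsilon})$, any two $\delta$-companions are $(\delta,\epsilon)$-distinguishable.*

**Proof.** By (1), write $x^2-x^1=2Lu$. Put $f=M^Tu$, so that $Mf=x^2-x^1$ and $\|f\|^2=2u^TLu$. The density $\varphi(s)\propto e^{-\|s\|^2/(2\sigma^2)}$ of $r$ satisfies
$$\frac{\varphi(s-f)}{\varphi(s)}=\exp\frac{2f^Ts-\|f\|^2}{2\sigma^2}=h(x^1+Ms),\qquad h(y):=\exp\frac{u^T(y-x^1)-u^TLu}{\sigma^2}.$$
So by (2), for every Borel set $S\subseteq\mathbb R^n$,
$$P_{x^2}(S)=\int \mathbf 1_S(x^1+Ms)\,\varphi(s-f)\,ds=\int_S h\;dP_{x^1}.$$
As $h>0$, the density of $P_{x^1}$ with respect to $P_{x^2}$ is $1/h$. Using $E(r)=0$ and then (1),
$$D_{KL}(P_{x^1}\|P_{x^2})=E\big[-\log h(x^1+Mr)\big]=\frac{u^TLu}{\sigma^2}\le\frac{\|Lu\|^2}{\mu\sigma^2}=\frac{\|x^2-x^1\|^2}{4\mu\sigma^2}.\qquad\blacksquare$$

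*Remark 1.* Theorem 1 contains Theorem 4 of Gupta et al. (2017), whose proof gives the larger threshold $1/\sqrt{2\mu\epsilon}$. The constant in (3) is that of Gupta et al. (2020), and it is optimal. Indeed, the only inequality in the proof is an equality when $u$ is an eigenvector of $L$ for $\mu$. Scaling such a $u$ so that $\|2Lu\|=\delta$ shows that the conclusion fails for every $\sigma<\sigma_\epsilon$.

### *4.2 Integer Valued Inputs*

*Theorem 2.* *Under (A1)-(A4), for the mechanism of Subsection 3.2, any two companions satisfy $P_{x^1}=P_{x^2}$. In particular, their KL-divergence is zero.*

**Proof.** Choose $f$ with $Mf=x^2-x^1$ modulo $p$. Translation by $f$ permutes the possible values of $r$, so $r+f$ is uniform, as $r$ is. Now apply (2). ■

This is Theorem 8 of Gupta et al. (2017).

## 5. PRIVACY ANALYSIS (AGAINST SEMI-HONEST AGENTS)

Connectivity has played no part so far. It enters only when we identify the companions.

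*Lemma 3.* *In both cases, two input vectors are companions if and only if they have equal sums on every connected component of the graph.*

**Proof.** Each column of $M$ sums to zero on every component, and hence so does each vector in $\mathscr R(M)$. Conversely, suppose that $d$ sums to zero on every component. Choose a root in each component, and let $k(i)$ be the root for agent $i$. The columns along a path from $k(i)$ to $i$ add up to $e_i-e_{k(i)}$. Therefore
$$d=\sum_i d_i\,(e_i-e_{k(i)})\in\mathscr R(M).$$
Apply this to $d=x^2-x^1$. In the integer case, the component sums of an input vector lie in $\{0,\dots,p-1\}$, so congruent sums are equal. ■

Now let a set $\mathcal C\subsetneq\mathcal V$ of semi-honest agents collude. Let $\mathcal H=\mathcal V\setminus\mathcal C$, and let $\mathcal G_{\mathcal H}$ be the subgraph induced on $\mathcal H$. Write $r_{\mathcal C}$ for the numbers sent or received by members of $\mathcal C$. Again we give the adversary all the masked inputs.

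**A5**: The view of the coalition is $(x_{\mathcal C},r_{\mathcal C},\tilde x)$.

Let $W_x$ be the distribution of this view when the input vector is $x$.

*Theorem 4.* *Assume (A1)-(A5). Let $x^1$ and $x^2$ agree on $\mathcal C$ and have equal sums on every component of $\mathcal G_{\mathcal H}$. In the integer case, $W_{x^1}=W_{x^2}$. In the real case, if $\mathcal G_{\mathcal H}$ has a link and $\mu_{\mathcal H}$ is the least positive eigenvalue of its Laplacian, then*
$$D_{KL}(W_{x^1}\|W_{x^2})\le\frac{\|x^2-x^1\|^2}{4\mu_{\mathcal H}\sigma^2}.$$

**Proof.** If $\mathcal G_{\mathcal H}$ has no link, then $x^1=x^2$ and there is nothing to prove. Otherwise put
$$y_i=\tilde x_i-\sum_{j\in N_i\cap\mathcal C}(r_{ji}-r_{ij}),\qquad i\in\mathcal H.$$
Then $y$ is the output of the mechanism run on $\mathcal G_{\mathcal H}$ with inputs $x_{\mathcal H}$. The masked inputs of $\mathcal C$ are determined by $x_{\mathcal C}$ and $r_{\mathcal C}$. So the view and the pair $(r_{\mathcal C},y)$ determine each other, through maps that are the same for $x^1$ and $x^2$.

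Moreover, $r_{\mathcal C}$ is independent of $y$ and has the same distribution under both inputs. The divergence between the views therefore equals the divergence between the two distributions of $y$. Apply Lemma 3 and Theorems 1 and 2 to $\mathcal G_{\mathcal H}$. ■

*Remark 2.* This is the extension of the two main theorems asserted in Claim 10 of Gupta et al. (2017). When $\mathcal G_{\mathcal H}$ is connected, that is, when $\mathcal C$ does not cut the network, the two input vectors need only agree on $\mathcal C$ and have the same average.

*Remark 3.* The condition on the sums cannot be dropped, because the coalition recovers each component sum from $y$. Such a sum may itself reveal individual inputs, for example when an honest agent has no honest neighbor, or when a sum of integer inputs is zero.

## 6. DISCUSSION

The earlier proofs of these theorems first describe the distribution of the masks and then compare two of its translates. The proof above performs the comparison on the exchanged numbers, which are independent and have a product density.

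For integer inputs, this removes the induction over links and the counting of masks. For real inputs, it removes the density on a subspace, the pseudo-determinant and the generalized inverse. It also needs neither a reduction to one dimension by the singular value decomposition nor the data-processing inequality. The reason is the choice $f=M^Tu$, which turns the statistic $f^Tr$ into the observable quantity $u^T(\tilde x-x^1)$. What remains is the expansion of a square and the two facts in (1), and these give the exact divergence and the optimal constant.

The limitations of the mechanism are unchanged. The analysis covers passive adversaries, requires secure links during masking, and gives no protection against what the component sums reveal.
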